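\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ejo}{e^{j\Omega}}
\DeclareMathOperator{\tr}{tr}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}

\title{Learning Control of Gaussian Process Plants of Unbounded Order
under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $H_\infty$ Gaussian process describes a linear system of unknown, possibly
infinite, order. Small-gain certificates for such a model depend on its peak
gain. We study controllers that instead continue the regression in closed loop.
The plant is multivariable, its one-step predictor is drawn from a known
Gaussian prior of bounded pointwise variance, and the noise is Gaussian with
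known covariance. We construct a controller whose root-mean-square gain at each
frequency is at most $\gamma\exp(5\gamma\sqrt{k}+2\gamma^2k)$, where $k$ is the
prior variance at that frequency. The bound does not involve the order. It holds
outside an alarm event, which is unlikely unless the optimal $H_\infty$ gain of
the true plant is near or above $\gamma$. No fixed linear time-invariant
controller has such a guarantee. For white noise and every $H_\infty$ Gaussian
process prior, we then construct a controller whose average quadratic cost
converges in probability to the optimum for the true plant, on the event that
this plant is stabilizable. This includes priors whose posteriors never contract
in the $H_\infty$ norm.
\end{abstract}

A probabilistic model of a dynamical system can serve feedback design in two
ways. In probabilistic robust control, the controller is fixed, and the model
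supplies the probability that it works. In stochastic adaptive control, the
model is conditioned on each new measurement, and the controller changes with
it. The first approach now accommodates Bayesian models of unbounded order. The
guarantees of the second mostly concern finitely many parameters.

Gaussian process (GP) priors on infinite impulse responses are an established
tool for identifying the predictor of a linear system~\cite{pcd}, and GP error
bounds have been used in robust synthesis~\cite{fst}. Devonport, Seiler, and
Arcak~\cite{dsa} proposed $H_\infty$ GPs, whose realizations are stable transfer
functions, as one model for both tasks. Their aim was to learn uncertainties of
unknown order safely. For scalar uncertainties, they reduce small-gain and
integral quadratic constraint certificates to the probability that a GP exceeds
a level at \emph{some} frequency. That probability can approach one as the order
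grows, however small the variance is at each frequency.

Adaptive control offers a way around this obstacle. Gaussian priors have long
been used to analyze self-tuning regulators~\cite{aw,sternby,kumar}, and
asymptotically optimal linear-quadratic control is available for plants of
finite order~\cite{guo}. Beyond finite order, the results known to us rely on a
uniform bound or on special structure. Unmodeled dynamics are assumed to have
small gain~\cite{cp,cghm}, or the model is assumed to vary slowly in an operator
norm~\cite{zw}. The dimension-free regret bounds of~\cite{psab} use state
measurements and an estimate that is accurate in operator norm. The kernel
method of~\cite{bts} controls matched uncertainty. For a general $H_\infty$ GP,
no finite amount of data makes the error uniformly small
(Example~\ref{ex:nocontraction}).

This paper shows that uniform smallness is unnecessary. The controller maintains
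a \emph{plan}, which is a trajectory of the posterior mean model that continues
the observed past. Each measurement changes the model, and the plan must be
repaired. At a given frequency the repair acts as multiplicative noise, with
variance proportional to the drop in posterior variance at that frequency. Along
every trajectory, these drops add up to at most the prior variance. We can
therefore bound the accumulated amplification one frequency at a time.

There are three contributions. The first is a mean-square bound on the
closed-loop spectrum (Theorem~\ref{thm:gain}). Section~\ref{sec:prelim} sets up
the model, and Section~\ref{sec:gain} gives the controller and the bound. The
plant may be unstable and nonminimum phase, and the uncertainty may be
unmatched. The probability of failure is governed by the best gain achievable
for the true plant.

The second contribution is that learning is essential to this bound. For the
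Hermitian stationary processes of~\cite{dsa} with flat coefficients and any
fixed variance, every fixed linear time-invariant (LTI) controller exceeds any
given cost with probability tending to one as the order grows
(Theorem~\ref{thm:lti}).

The third contribution, in Section~\ref{sec:opt}, is that ignorance of a
stabilizable plant costs nothing in the long run. We weight the plan by the
posterior standard deviation and add a vanishing dither. Under white noise, the
average cost then converges in probability to the optimum for the true plant
(Theorem~\ref{thm:opt}). This holds for every $H_\infty$ GP, with no assumption
of stationarity, continuity, or decay.

Several ingredients are classical: conditionally Gaussian filtering~\cite{cks},
the description of controllers by closed-loop responses~\cite{wmd}, variance
penalties in cautious control~\cite{witt}, and diminishing
excitation~\cite{guo}. To our knowledge, the frequency-wise analysis of plan
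repair and the three theorems are new. The theorems are Bayesian statements. We
make no claim about adversarial disturbances or computational cost.

\subsection*{Notation}
Let $E=\{z\in\mathbb{C}:|z|>1\}$. We identify a sequence $f[0],f[1],\dots$ of
real vectors or matrices with the formal series $f(z)=\sum_t f[t]z^{-t}$, so
products are convolutions. Polynomials are finitely supported sequences. The
Euclidean or Frobenius norm is $|\cdot|$, and $\int f$ is the mean of $f(\ejo)$
over $\Omega\in[-\pi,\pi)$. The space $H_2$ has norm
$\|f\|_2^2=\sum_t|f[t]|^2=\int|f|^2$. The $H_\infty$ norm is the supremum over
$E$ of the largest singular value. For $F\in H_2$ and a polynomial $h$, define
the polynomial
\[
  (T_F^*h)[t]=\sum_{i\ge0}F[i]^\top h[t+i].
\]
Then $T_{FG}^*=T_G^*T_F^*$ and $\|T_F^*h\|_2^2\le\int|F^*h|^2$, where $F^*$ is
the conjugate transpose. Pointwise statements on the unit circle hold almost
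everywhere.

\section{Preliminaries}
\label{sec:prelim}

The plant has output $y[t]\in\R^p$, input $u[t]\in\R^m$, and noise $w$. Writing
$s=(y,u)$, we describe it by its one-step predictor $\Theta\in H_2$, with
$\Theta[0]=0$:
\begin{equation}
  \label{eq:plant}
  y[t]=\sum_{i=1}^t\Theta[i]\,s[t-i]+w[t].
\end{equation}
Equivalently, $Rs=w$ with $R=[\,I\ \ 0\,]-\Theta$. A causal controller chooses
$u[t]$ from $y[0],\dots,y[t]$ and, possibly, private random variables.

A causal LTI controller $u=Ky$ produces $s=Zw$ with $RZ=I$. Conversely, any
series $Z=(Z^y,Z^u)$ with $RZ=I$ has $Z^y[0]=I$ and arises from
$K=Z^u(Z^y)^{-1}$. The following quantities thus describe what a designer who
knows the plant can achieve.

\begin{definition}
The \emph{margin} $b(R)$ and the \emph{optimal cost} $J(R)$ are given by
\[
  b(R)^{-1}=\inf\{\|Z\|_\infty:RZ=I\},\qquad
  J(R)=\inf\{\|Z\|_2^2:RZ=I\}.
\]
The plant is \emph{stabilizable} if $b(R)>0$.
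\end{definition}

\begin{lemma}
\label{lem:margin}
For $R\in H_2$,
\begin{equation}
  \label{eq:margin}
  b(R)=\inf\{\|T_R^*h\|_2:\ h\text{ a vector polynomial},\ \|h\|_2=1\}.
\end{equation}
If $b(R)>0$, both infima in the definition are attained, and the minimizer for
$J(R)$ is an $H_2$ limit of bounded right inverses of $R$.
\end{lemma}

\begin{proof}
Call the right side $\beta$. If $RZ=I$, then $h=T_Z^*T_R^*h$, so
$b(R)\le\beta$. For the converse we use Leech's theorem~\cite{leech}: if
$A,B\in H_\infty$ and $\|T_B^*h\|_2\le\gamma\|T_A^*h\|_2$ for all polynomials
$h$, then $AZ=B$ for some $Z$ with $\|Z\|_\infty\le\gamma$. Taking real parts
makes the coefficients of $Z$ real. If $\beta>0$, apply this with
$\gamma=1/\beta$, $A=\phi R$, and $B=\phi I$, where $\phi$ is the outer function
of modulus $1/(1+|R|)$. The hypothesis holds because $T_A^*=T_R^*T_B^*$. We
obtain $RZ=I$ with $\|Z\|_\infty\le1/\beta$.

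The right inverses in $H_2$ form a closed affine set, which has a smallest
element $Y$. Let $\phi_n$ be outer with modulus $\min(1,n/|Y-Z|)$ and
$\phi_n[0]>0$. Then $\phi_n[0]\to1$, so $\phi_n\to1$ in $H_2$. By dominated
convergence, the bounded right inverses $Z+\phi_n(Y-Z)$ tend to $Y$.
\end{proof}

\begin{example}[Feedback uncertainty]
\label{ex:feedback}
Consider the scalar plant $y=\Delta y+z^{-1}u+w$, with $\Delta[0]=0$. The
coordinates of $T_R^*h$ include $h[0]-\sum_{i\ge1}\Delta[i]h[i]$ and $-h[t]$ for
all $t\ge1$. Hence $\|h\|_2\le(1+\|\Delta\|_2)\|T_R^*h\|_2$, and
$b(R)\ge1/(1+\|\Delta\|_2)$ whatever the peak gain of $\Delta$.
\end{example}

\subsection{Gaussian Process Plants}

\begin{definition}
A \emph{GP plant} is a plant~\eqref{eq:plant} in which $\Theta$ is a Gaussian
random element of $H_2$ whose pointwise variance
\[
  k(z)=\E|\Theta(z)-\E\Theta(z)|^2
\]
satisfies $\sigma^2:=\sup_{z\in E}k(z)<\infty$. It is \emph{regular} if
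$\{\Theta(z)-\E\Theta(z):z\in E\}$ is relatively compact in $L^2(\Pb)$.
\end{definition}

The mean of $\Theta$ and the correlations among its entries are arbitrary. In
particular, $R$ may be $R_0+W_1\Delta W_2$ with known stable weights and a GP
$\Delta$. This form covers additive, input-multiplicative, and coprime factor
uncertainty.

\begin{lemma}
\label{lem:regular}
If $\Theta$ is Gaussian and belongs to $H_\infty$ almost surely, it defines a
regular GP plant. The same holds if each centered entry of $\Theta$ has the
Hermitian stationary form $\sum_{n\ge1}a_ng_nz^{-n}$, with independent standard
normal $g_n$ and $\sum a_n^2<\infty$.
\end{lemma}

\begin{proof}
In the first case, the difference of two independent copies of $\Theta$ is a
centered Gaussian process that is almost surely bounded on $E$. By Sudakov's
theorem~\cite[Section 3.3]{lt}, the values of such a process form a relatively
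compact set in $L^2(\Pb)$. In the second case, $z\mapsto(a_nz^{-n})_n$ is
continuous into $\ell^2$ on the compact set $\{|z|\ge1\}\cup\{\infty\}$.
\end{proof}

The second class extends the summable sequences used in~\cite{dsa} to
square-summable ones. The first class already contains priors that cannot be
learned in the $H_\infty$ norm.

\begin{example}[A posterior that never contracts]
\label{ex:nocontraction}
Take disjoint arcs $I_n$ of the upper half circle that shrink to $z=1$. By
trigonometric approximation followed by a delay, choose polynomials $\phi_n$
divisible by $z^{-n}$ such that $\phi_n(1)=0$, $\|\phi_n\|_\infty=1$, and
$|\phi_n|\le2^{-n}$ on the circle outside $I_n$ and its mirror image. Since
$\sum|\phi_n|\le2$, the series
$\Delta=\sum_{n\ge1}g_n\phi_n/\sqrt{\log(n+1)}$ is an $H_\infty$ GP.

Data up to time $t$ do not involve $g_n$ for $n>t$. Evaluate the difference of
two independent posterior samples at the peak of $\phi_n$. As $n\to\infty$, the
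modulus of the $n$th term has upper limit $2$, and the sum of the other terms
tends to zero. The samples are therefore at distance at least $2$. At every time
and under every controller, each open $H_\infty$ ball of radius one has
posterior probability zero.
\end{example}

\subsection{Regression in Closed Loop}

The noise is independent of $\Theta$ and is of one of two kinds. It is
\emph{white} if the $w[t]$ are independent $\mathcal N(0,I)$ vectors. It has
\emph{finite energy} if it is a centered Gaussian element of $H_2$, with any
covariance. The controller knows the laws of $\Theta$ and $w$.

Let $\F_t$ be generated by the outputs and the controller's random choices up to
time $t$, with $\F_{-1}$ trivial. Write $\E_t$ for conditional expectation given
$\F_t$, and set
\begin{gather*}
  \hat\Theta_t=\E_t\Theta,\qquad \hat R_t=\E_tR,\qquad \hat w_t=\E_tw,\qquad
  D_t=\hat\Theta_t-\hat\Theta_{t-1},\\
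  k_t(z)=\E_t|\Theta(z)-\hat\Theta_t(z)|^2,\qquad
  \sigma_t^2=\sup_{z\in E}k_t(z).
\end{gather*}
Both $\hat\Theta_t$ and $\hat w_t$ are square-integrable martingales in $H_2$.
For white noise, $\hat w_t$ vanishes after time $t$. Fatou's lemma gives
$k_t\le\sigma_t^2$ on the circle. Conditioning~\eqref{eq:plant} on $\F_t$ gives
\begin{equation}
  \label{eq:fit}
  (\hat R_ts)[i]=\hat w_t[i],\qquad i\le t.
\end{equation}

\begin{lemma}
\label{lem:budget}
Under any causal controller, $\Theta$ is Gaussian given $\F_t$. Given
$\F_{t-1}$, the innovation $e_t=y[t]-\E_{t-1}y[t]$ is centered Gaussian, and
$(D_t,\hat w_t-\hat w_{t-1})$ is a known linear function of $e_t$. Moreover,
$D_t\in H_\infty$, $k_t$ is $\F_{t-1}$-measurable, and
\begin{equation}
  \label{eq:budget}
  v_t:=\E_{t-1}|D_t|^2=k_{t-1}-k_t
\end{equation}
on $E$ and on the circle.
\end{lemma}

\begin{proof}
This is the usual induction for conditionally Gaussian models~\cite{cks}. Given
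$\F_{t-1}$, the output $y[t]$ is a known linear function of the Gaussian pair
$(\Theta,w)$. Conditioning on it moves the mean linearly in $e_t$ and subtracts
the covariance of that move from the covariance. Independent random choices
change nothing. Finally, $D_t$ is a combination of at most $p$ independent
standard normals whose coefficient functions are bounded by
$\sqrt{v_t}\le\sigma$.
\end{proof}

The margin of the posterior mean is rarely much smaller than the true margin,
even when the two models are far apart in $H_\infty$.

\begin{lemma}
\label{lem:alarm}
For $\kappa\ge1$,
\[
  \Pb\big(b(R)>b(\hat R_t)+\kappa\sigma_t\,\big|\,\F_t\big)
  \le e^{-(\kappa-1)^2/2}.
\]
\end{lemma}

\begin{proof}
From a countable dense set of unit polynomials, choose an $\F_t$-measurable $h$
with $\|T^*_{\hat R_t}h\|_2\le b(\hat R_t)+\epsilon$. By~\eqref{eq:margin},
$b(R)\le b(\hat R_t)+\epsilon+\|X\|_2$, where $X=T^*_{R-\hat R_t}h$. Given
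$\F_t$, the vector $X$ is centered Gaussian, and
$\E_t\|X\|_2^2\le\int k_t|h|^2\le\sigma_t^2$. Gaussian concentration bounds the
conditional probability of $\|X\|_2>\kappa\sigma_t$ by $e^{-(\kappa-1)^2/2}$.
Let $\epsilon\downarrow0$.
\end{proof}

\section{Gain Bounds for Learning in the Frequency Domain}
\label{sec:gain}

This section constructs a controller for a prescribed gain level $\gamma>0$ and
then compares it with fixed controllers. If $b(\hat R_t)\ge1/\gamma$, let $Z_t$
satisfy $\hat R_tZ_t=I$ and $\|Z_t\|_\infty\le\gamma$. To make the choice
measurable, take the solution of least $H_2$ norm. If $b(\hat R_t)<1/\gamma$,
let $Z_t=0$.

\subsection{Repairing a Plan}

\begin{definition}
A \emph{plan at time $t$} is a signal $\pi\in H_2$ that agrees with $s$ before
time $t$ and satisfies $\hat R_t\pi=\hat w_t$.
\end{definition}

By~\eqref{eq:fit}, the output component of $\pi[t]$ equals $y[t]$. If the
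controller applies the input component of $\pi[t]$, then $\pi$ agrees with $s$
through time $t$.

Now suppose that $\pi\in H_2$ is $\F_{t-1}$-measurable, agrees with $s$ before
time $t$, and satisfies $\hat R_{t-1}\pi=\hat w_{t-1}$. After $y[t]$ is
observed, its defect is
\begin{equation}
  \label{eq:defect}
  r_t=\hat w_t-\hat R_t\pi=D_t\pi+(\hat w_t-\hat w_{t-1}).
\end{equation}
This signal lies in $H_2$ and, by~\eqref{eq:fit}, vanishes before time $t$. We
remove it in two stages. The first uses the old model, so it has conditional
mean zero. The second removes what remains, which is quadratic in the
innovation.

\begin{lemma}
\label{lem:repair}
With $\pi$ as above, let $q\in H_2$ be linear in $e_t$ with
$\F_{t-1}$-measurable coefficients. Suppose that $q$ vanishes before time $t$
and that $\hat R_{t-1}q=r_t$. Then
\[
  \pi^+=\pi+q+Z_tD_tq
\]
agrees with $s$ before time $t$, and is a plan at time $t$ if
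$b(\hat R_t)\ge1/\gamma$. On the circle, with $\nu=\gamma\sqrt{v_t}$ and
$a=(\E_{t-1}|q|^2)^{1/2}$,
\begin{equation}
  \label{eq:step}
  \E_{t-1}|\pi^+|^2\le|\pi|^2+2\nu|\pi|a+(1+\sqrt3\,\nu)^2a^2.
\end{equation}
\end{lemma}

\begin{proof}
Both corrections vanish before time $t$. Since $\hat R_tq=r_t-D_tq$, we have
$\hat R_t\pi^+=\hat R_t\pi+r_t=\hat w_t$ whenever $\hat R_tZ_t=I$.

Next, $\E_{t-1}q=0$, and $\E_{t-1}|Z_tD_tq|\le\nu a$ by Cauchy--Schwarz. A
centered Gaussian vector $X$ satisfies $\E|X|^4\le3(\E|X|^2)^2$. Applying this
to $D_t$ and $q$ gives $\E_{t-1}|Z_tD_tq|^2\le3\nu^2a^2$. Expanding
$|\pi+(q+Z_tD_tq)|^2$ now yields~\eqref{eq:step}.
\end{proof}

The \emph{repair controller} takes $q=Z_{t-1}r_t$. It starts from $\pi_{-1}=0$,
computes
\begin{equation}
  \label{eq:controller}
  \pi_t=\pi_{t-1}+(I+Z_tD_t)\,Z_{t-1}\,(\hat w_t-\hat R_t\pi_{t-1}),
\end{equation}
and applies the input component of $\pi_t[t]$. It runs until the \emph{alarm
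time}
\[
  \tau=\inf\{t\ge-1:\ b(\hat R_t)<1/\gamma\},
\]
which it can observe. From then on the input is arbitrary. The proof of the
following theorem is in Section~\ref{sec:proofs}.

\begin{theorem}
\label{thm:gain}
Apply the repair controller to a GP plant, and let
\[
  \Gamma(k)=\gamma\exp\big(5\gamma\sqrt k+2\gamma^2k\big).
\]
\begin{enumerate}
\item[(a)] If the noise has finite energy, then $s\in H_2$ almost surely on
$\{\tau=\infty\}$, and for almost every $\Omega$,
\[
  \E\big[\one_{\tau=\infty}\,|s(\ejo)|^2\big]
  \le\Gamma\big(k(\ejo)\big)^2\;\E|w(\ejo)|^2.
\]
\item[(b)] If the noise is white, then for every $T\ge1$,
\[
  \E\Big[\one_{\tau\ge T}\sum_{t<T}|s[t]|^2\Big]\le\Gamma(\sigma^2)^2\,pT.
\]
\item[(c)] In both cases, for every $\kappa\ge1$,
\[
  \Pb\big(\tau<\infty\ \text{ and }\ b(R)\ge\gamma^{-1}+\kappa\sigma\big)
  \le e^{-(\kappa-1)^2/2}.
\]
\end{enumerate}
\end{theorem}

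The loop is nonlinear and time-varying, yet the bound in (a) at one frequency
involves the prior and the noise only at that frequency. Parts (a) and (b)
require no smallness. Part (c) is informative when $\sigma$ is small compared
with the true margin. In that regime the gain level is essentially that of an
$H_\infty$ design for the true plant, although it is achieved in mean square and
for a known noise law.

\begin{remark}
By~\eqref{eq:margin}, $b(R)\ge b(\E R)-\|\Theta-\E\Theta\|_\infty$. An excursion
bound such as that of~\cite{dsa} can therefore be combined with (c).
Example~\ref{ex:feedback} shows that this estimate of the margin can be
arbitrarily conservative.
\end{remark}

\subsection{Comparison with Fixed Controllers}

One might suspect that only the small-gain certificate deteriorates with the
order, while some fixed controller continues to perform well. The next result,
also proved in Section~\ref{sec:proofs}, excludes this for all LTI controllers.

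\begin{theorem}
\label{thm:lti}
Fix $\sigma>0$ and $C\ge1$. In Example~\ref{ex:feedback}, take the Hermitian
stationary $H_\infty$ GP $\Delta_N=\sigma N^{-1/2}\sum_{n=1}^Ng_nz^{-n}$. Let
$S_K=(1-z^{-1}K-\Delta_N)^{-1}$ be the response from $w$ to $y$ under $u=Ky$.
Then
\[
  \lim_{N\to\infty}\ \sup_K\ \Pb\big(\|S_K\|_2\le C\big)=0,
\]
where the supremum is over all nonrandom causal LTI controllers, of any order,
stable or not.
\end{theorem}

For instance, take $\sigma=0.01$, $\kappa=6$, and $\gamma=1/0.92$. With
probability tending to one, $\|\Delta_N\|_2\le0.02$, and then $b(R)\ge0.98$ by
Example~\ref{ex:feedback}. For all large $N$, Theorem~\ref{thm:gain} gives
root-mean-square gain below $1.15$ outside an event of probability below
$4\times10^{-6}$. Under white noise, no fixed LTI controller meets this gain, or
any other fixed gain, with probability bounded away from zero.

\section{Asymptotically Optimal Control of Gaussian Process Plants}
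\label{sec:opt}

We now remove the need to choose $\gamma$ or to start from a small variance.
Throughout this section the noise is white.

If $b(\hat R_t)>0$, plans at time $t$ exist. Indeed, let $s'$ be $s$ with its
values from time $t$ onward set to zero, and let $Z$ be a bounded right inverse
of $\hat R_t$. Then $s'+Z(\hat w_t-\hat R_ts')$ is a plan. The plans form a
closed affine set, so there is a unique solution of
\begin{equation}
  \label{eq:mpc}
  \bar\pi_t=\operatorname*{arg\,min}_{\pi\text{ a plan at time }t}
  \int\big(1+\sqrt{k_t}\big)\,|\pi|^2 .
\end{equation}
Let $\bar u_t$ be the input component of $\bar\pi_t[t]$. If $b(\hat R_t)=0$, let
$\bar u_t=0$. The \emph{weighted controller} applies
\begin{equation}
  \label{eq:dither}
  u[t]=\bar u_t+\sigma_t\sqrt{\beta_t}\;\xi_t,\qquad
  \beta_t=1+|y[t]|^2+|\bar u_t|^2,
\end{equation}
where the $\xi_t$ are independent and uniform on $\{-1,1\}^m$. It has no tuning
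parameters. The weight in~\eqref{eq:mpc} charges each frequency in advance for
the repairs that may later be needed there. The dither scales with the signal,
so that identification does not presuppose stability.

\begin{proposition}
\label{prop:id}
For a regular GP plant under white noise and the weighted controller,
$\sigma_t\to0$ and $\|\hat\Theta_t-\Theta\|_2\to0$ almost surely.
\end{proposition}

Convergence in $H_2$ is too weak for a small-gain argument, but it is enough for
the following theorem. Both proofs are in Section~\ref{sec:proofs}.

\begin{theorem}
\label{thm:opt}
Consider a regular GP plant under white noise, for example one whose predictor
is any $H_\infty$ GP. Let $X_T=T^{-1}\sum_{t<T}(|y[t]|^2+|u[t]|^2)$.
\begin{enumerate}
\item[(a)] For every causal controller, even one that is told $\Theta$, and
every $\epsilon>0$,
\[
  \Pb\big(b(R)>0,\ X_T<J(R)-\epsilon\big)\to0.
\]
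\item[(b)] For the weighted controller and every $\epsilon>0$,
\[
  \Pb\big(b(R)>0,\ |X_T-J(R)|>\epsilon\big)\to0.
\]
Moreover, $X_T=O(\log^2T)$ almost surely on $\{b(R)>0\}$.
\end{enumerate}
\end{theorem}

Every realization in Example~\ref{ex:feedback} is stabilizable. For that plant,
$X_T\to J(R)$ in probability under the prior of Example~\ref{ex:nocontraction},
and under every square-summable Hermitian stationary prior.

\section{Conclusion}

For a plant with a Gaussian predictor and Gaussian noise, safe learning does not
require a small peak gain of the uncertainty. When the regression continues in
closed loop, the relevant quantities are the pointwise variance and the margin
of the true plant. They give a spectral bound that is independent of the order.
Under white noise, every $H_\infty$ GP prior also admits a controller that is
asymptotically optimal on its stabilizable realizations.

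The results have three limitations. The convergence in Theorem~\ref{thm:opt} is
in probability, and we have not proved that it is almost sure. The finite-time
bound and the asymptotic optimality are obtained by two different controllers,
and we do not bound the initial transient of the second. Finally, the analysis
relies on the identity~\eqref{eq:budget}, which requires the Gaussian model to
be correct. Unknown noise laws, and uncertainties whose inputs are not measured,
would need further ideas.

\section{Proofs of Main Results}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
By Lemma~\ref{lem:repair} and induction, $\pi_t$ is a plan that agrees with $s$
through time $t$ whenever $t<\tau$. Work at one frequency, and fix
$\theta>\gamma\sqrt k$. On $\{\tau>t-1\}$, put
\[
  x=|\pi_{t-1}|,\qquad
  d=\gamma\,\big(\E_{t-1}|\hat w_t-\hat w_{t-1}|^2\big)^{1/2},\qquad
  \mu=(1+\theta^{-1})\nu^2 .
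\]
For $q=Z_{t-1}r_t$, equation~\eqref{eq:defect} gives $a\le\nu x+d$. Young's
inequality then gives
\[
  2\nu xa\le2\mu x^2+\theta d^2,\qquad a^2\le\mu x^2+(1+\theta)d^2 .
\]
Since $\nu^2\le\mu$ and $\nu\le\theta$, the factor $(1+\sqrt3\,\nu)^2$ is at
most $2+6\mu$ and also at most $e^{4\theta}$. Substituting
into~\eqref{eq:step},
\[
  \E_{t-1}|\pi^+|^2
  \le(1+4\mu+6\mu^2)x^2+(1+2\theta)e^{4\theta}d^2
  \le e^{4\mu}x^2+e^{6\theta}d^2 .
\]

Define $W_t=\exp\big(4\gamma^2(1+\theta^{-1})k_t\big)$. By
Lemma~\ref{lem:budget}, $W_t$ is $\F_{t-1}$-measurable and
$W_te^{4\mu}=W_{t-1}$. Also $1\le W_t\le e^{4\theta+4\theta^2}$. Since
$\pi_t=\pi^+$ on $\{\tau>t\}$,
\[
  \E\big[\one_{\tau>t}W_t|\pi_t|^2\big]
  \le\E\big[\one_{\tau>t-1}W_{t-1}|\pi_{t-1}|^2\big]
  +\gamma^2e^{10\theta+4\theta^2}\,\E|\hat w_t-\hat w_{t-1}|^2 .
\]
Sum over $t$, using the orthogonality of martingale increments and
$\hat w_{-1}=0$. Letting $\theta\downarrow\gamma\sqrt k$, we obtain, on the
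circle,
\begin{equation}
  \label{eq:planbound}
  \E\big[\one_{\tau>t}|\pi_t|^2\big]\le\Gamma(k)^2\,\E|\hat w_t|^2 .
\end{equation}

For (b), integrate~\eqref{eq:planbound} at $t=T-1$. Then use
$\sum_{t<T}|s[t]|^2\le\|\pi_{T-1}\|_2^2$ and $\E\|\hat w_{T-1}\|_2^2\le pT$.

For (a), let $\phi$ be a weight on the circle that is bounded above and bounded
away from zero. On $\{\tau=\infty\}$, the plans converge to $s$ coefficientwise,
so any subsequence that is bounded in $H_2$ converges weakly to $s$. Thus
$s\in H_2$ and $\int\phi|s|^2\le\liminf_t\int\phi|\pi_t|^2$ whenever the right
side is finite. Fatou's lemma, \eqref{eq:planbound}, and
$\E|\hat w_t|^2\le\E|w|^2$ show that it is finite almost surely on this event,
and that
\[
  \int\phi\;\E\big[\one_{\tau=\infty}|s|^2\big]
  \le\int\phi\;\Gamma(k)^2\,\E|w|^2<\infty .
\]
Letting $\phi$ decrease to the indicator of an arbitrary measurable set proves
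(a).

For (c), suppose that $\tau=t$ and $b(R)\ge\gamma^{-1}+\kappa\sigma$. Then
$b(R)>b(\hat R_t)+\kappa\sigma_t$. By Lemma~\ref{lem:alarm}, this event has
probability at most $e^{-(\kappa-1)^2/2}\,\Pb(\tau=t)$. Sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lti}]
Call a realization \emph{successful} if $\|S_K\|_2\le C$. Suppose that for
infinitely many $N$ some $K$ succeeds with probability at least $\epsilon>0$,
and write $f=1-z^{-1}K$. Since $\|\Delta_N\|_2\to\sigma$ in probability, for
large $N$ there is a successful realization $\Delta^0$ with
$\|\Delta^0\|_2\le2\sigma$. Let $S=(f-\Delta^0)^{-1}$, so that $S[0]=1$ and
$\|S\|_2\le C$. Then $f=\Delta^0+1/S$ is meromorphic on $E$. For every
successful realization, $f-\Delta_N$ has no zero in $E$.

We first find many small disks on which $f$ is bounded. Use the coordinate
$z=e^{\zeta/N+j\Omega}$. At $\zeta=1$, the mean of $|S|$ over $\Omega$ is at
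least one, and its mean square is at most $C^2$. Hence $|S|\ge1/2$ on a set of
frequencies of normalized measure at least $1/(4C^2)$. The supremum of
$|S|^2+|\Delta^0|^2$ over $|\zeta-1|\le1/2$ is at most a constant times its area
integral over $|\zeta-1|<1$. The mean of this supremum over $\Omega$ is
therefore at most a constant times $C^2+4\sigma^2$. Markov's inequality and
Cauchy's estimate now give constants $c,B>0$, depending only on $C$ and
$\sigma$, with the following property. For $\Omega$ in a set of normalized
measure at least $1/(8C^2)$, we have $|S|\ge1/4$ and $|f|\le B$ throughout
$|\zeta-1|\le c$.

Fix $n$. Choose $\Omega_1,\dots,\Omega_n$ in this set so that all sums
$\Omega_i+\Omega_l$, and all differences with $i\ne l$, stay away from
$2\pi\mathbb{Z}$ uniformly in $N$. Put
$\chi_i(\zeta)=\Delta_N(e^{\zeta/N+j\Omega_i})$. Summing geometric series gives
\[
  \E\big[\chi_i(\zeta)\chi_l(\zeta')^*\big]\to
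  \delta_{il}\,\sigma^2\!\int_0^1e^{-x(\zeta+\zeta'^*)}\,dx,\qquad
  \E\big[\chi_i(\zeta)\chi_l(\zeta')\big]\to0 .
\]
The variances are locally bounded, so these Gaussian entire functions are tight
for locally uniform convergence. They therefore converge in law to independent
copies of $\chi(\zeta)=\sigma\int_0^1e^{-\zeta x}\,d\mathcal B(x)$, where
$\mathcal B$ is a standard complex Brownian motion.

The support of $\chi$ is a closed complex subspace that contains
$\int_0^1e^{-\zeta x}\phi(x)\,dx$ for all $\phi\in L^2[0,1]$. It thus contains
$e^{-\zeta x}$ for $x\in[0,1]$, and hence all affine functions. Consequently the
open event
\[
  \sup_{|\zeta-1|\le c}\big|\chi(\zeta)-(B+2)(\zeta-1)/c\big|<1
\]
has a probability $p_0>0$ that does not depend on $n$. If some $\chi_i$
satisfies this inequality, Rouch\'e's theorem gives a zero of $f-\Delta_N$ in
$E$. Letting $N\to\infty$ yields $\epsilon\le(1-p_0)^n$ for every $n$, a
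contradiction.
\end{proof}

The proof of Proposition~\ref{prop:id} must exclude uncountably many linear
relations at once. The following lemma does this.

\begin{lemma}
\label{lem:ridge}
Let $(\G_t)$ be a filtration. Let $\varphi_t\in\ell^2$ and $\alpha_t\ge0$ be
$\G_t$-measurable, and let $\zeta_t\in\R$ be $\G_{t+1}$-measurable. Suppose that
$\Pb(|\zeta_t-c|\ge\alpha_t\mid\G_t)\ge1/2$ for every $\G_t$-measurable $c$.
Then, almost surely on the event
$\sum_t\alpha_t^2/(1+\|\varphi_t\|^2)=\infty$, no $f\in\ell^2$ satisfies
$\sum_t(\zeta_t-\langle f,\varphi_t\rangle)^2<\infty$.
\end{lemma}

\begin{proof}
Completing the square at each step gives the ridge regression
identity~\cite{zk}
\[
  \min_f\Big\{\|f\|^2+\sum_{t\le T}(\zeta_t-\langle f,\varphi_t\rangle)^2\Big\}
  =\sum_{t\le T}\frac{(\zeta_t-c_t)^2}
  {1+\langle\varphi_t,A_t^{-1}\varphi_t\rangle}.
\]
Here $A_t=I+\sum_{i<t}\varphi_i\varphi_i^\top$, and $c_t$ is the
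$\G_t$-measurable prediction made by the preceding minimizer. The $t$th term on
the right is at least
\[
  \one_{|\zeta_t-c_t|\ge\alpha_t}\,
  \min\{1,\ \alpha_t^2/(1+\|\varphi_t\|^2)\}.
\]
On the stated event, the conditional means of these bounded variables have
infinite sum. By L\'evy's conditional Borel--Cantelli lemma, so do the
variables. The minimum therefore tends to infinity with $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
By~\eqref{eq:budget}, $\sigma_t$ decreases to a limit $\sigma_\infty$. We make
two almost sure observations.

(i) \emph{No nonzero row $h\in H_2$ has $hw\in H_2$.} After removing a delay and
scaling, some entry $h_i[0]$ equals one. Apply Lemma~\ref{lem:ridge} with
$\zeta_t=w_i[t]$ and $\alpha_t=1/2$. The regressor $\varphi_t$ lists the other
entries of $w[t]$, followed by $w[t-1],\dots,w[0]$, and it generates $\G_t$. The
series in the lemma diverges because $\|\varphi_t\|^2=O(t)$.

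(ii) \emph{On $\{\sigma_\infty>0\}$, there is no row $F=(F^y,F^u)\in H_2$ with
$F^u[0]\ne0$ such that $(Fs)[t]+\sum_{n=0}^lc_nw[t+n]$ is square summable for
some $l$ and some rows $c_n$.} It suffices to fix $l$ and an index $i$ with
$F^u_i[0]=1$. Let $\G_t$ be generated by $\Theta$, all of $w$, the dithers
before time $t$, and the entries of $\xi_t$ other than the $i$th. Take
$\zeta_t=u_i[t]$ and $\alpha_t=\sigma_t\sqrt{\beta_t}$. Let $\varphi_t$ list
$w[t],\dots,w[t+l]$, the other entries of $s[t]$, and $s[t-1],\dots,s[0]$. Put
$B_t=\sum_{n\le t}\beta_n$, so that $B_t>t$. By~\eqref{eq:dither},
$\|\varphi_t\|^2=O(B_t)$. Since $B_t\to\infty$, we have
$\sum_t\beta_t/B_t=\infty$, and Lemma~\ref{lem:ridge} applies.

Suppose that $\sigma_\infty>0$ and that $Fs\in H_2$ for a nonzero row
$F\in H_2$. The output block $R^y$ of $R$ has $R^y[0]=I$, so we can set
$h=F^y(R^y)^{-1}$ and write $F-hR=(0,G)$.

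If $G=0$, then $h\ne0$ and $hw=Fs\in H_2$. The entries of $h$ are quotients of
bounded analytic functions, since such quotients form a field containing $H_2$.
Multiplying $h$ by a common denominator contradicts (i).

If $G\ne0$, let $G[l]$ be its first nonzero coefficient, and let $h'$ be $h$
truncated after time $l$. Then $F-h'R=z^{-l}F'$, where $F'\in H_2$ and the input
block of $F'[0]$ is $G[l]$. The identity $z^{-l}F's+h'w=Fs$ contradicts (ii).

Thus, on $\{\sigma_\infty>0\}$, no nonzero $F\in H_2$ has $Fs\in H_2$.

Now use the Karhunen--Lo\`eve expansion $\Theta=\E\Theta+\sum_ig_iF_i$, with
orthogonal nonzero $F_i$. For $x\in\ell^2$ put $F_x=\sum_ix_iF_i$. The posterior
covariance of $(g_i)$ is $\Pi_t=(I+Q_t)^{-1}$, where
$\langle x,Q_tx\rangle=\sum_{n\le t}|(F_xs)[n]|^2$. For $f\in\ell^2$, the vector
$x_t=\Pi_tf$ satisfies
\[
  \|x_t\|^2+\langle x_t,Q_tx_t\rangle=\langle f,x_t\rangle\le\|f\|^2 .
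\]
Every weak limit point $x$ of $(x_t)$ therefore has $\|F_xs\|_2\le\|f\|$. On
$\{\sigma_\infty>0\}$ this forces $x=0$, so $\langle f,\Pi_tf\rangle\to0$. Since
$0\preceq\Pi_t\preceq I$, the convergence is uniform on compact sets of $f$.

The variance $k_t(z)$ is a finite sum of such forms, with $f$ the real or
imaginary part of one entry of $(F_i(z))_i$. By regularity, these vectors lie in
a compact set. Hence $\sigma_t\to0$ on $\{\sigma_\infty>0\}$, so this event is
null. Finally, $\E\|\Theta-\hat\Theta_t\|_2^2\le\E\sigma_t^2\to0$, and the
martingale convergence theorem in $H_2$ gives almost sure convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Part (a).} Condition on $\Theta$, with $b(R)>0$, and write $J=J(R)$. The
equation $RZ=I$ says that $\langle Z,T_R^*H\rangle=\tr H[0]$ for every
$p\times p$ polynomial $H$. Its least-norm solution $Y$ therefore lies in the
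closure of the space of all $T_R^*H$. Fix $H$, and put $G=T_R^*H$ and
$\zeta=Hw$. From $Rs=w$,
\begin{equation}
  \label{eq:dual}
  \frac1T\sum_{t<T}\zeta[t]^\top w[t]=\frac1T\sum_{t<T}\psi_t^\top s[t],
  \qquad \psi_t=\sum_{i<T-t}R[i]^\top\zeta[t+i].
\end{equation}
The left side tends to $\tr H[0]$. For $L\ge\deg H$, there are constant matrices
$C_i$ such that
\[
  \psi_t^L:=\sum_{i\le L}R[i]^\top\zeta[t+i]=(Gw)[t]+\sum_{i=1}^LC_i\,w[t+i].
\]
Moreover,
\[
  \limsup_T\frac1T\sum_{t<T}\E|\psi_t-\psi_t^L|^2
  \le\|H\|_\infty^2\sum_{i>L}|R[i]|^2,
\]
which tends to zero as $L\to\infty$.

On $\{X_T\le J\}$, nothing changes if we multiply $s[t]$ by the indicator of
$\sum_{n\le t}|s[n]|^2\le JT$. After this change, for each $i\ge1$, the
variables $s[t]^\top C_iw[t+i]$ are orthogonal by causality and have total
variance $O(T)$. Their average tends to zero in probability. Also,
$T^{-1}\sum_{t<T}|(Gw)[t]|^2\to\|G\|_2^2$. Apply Cauchy--Schwarz
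in~\eqref{eq:dual}, and let $T$ and then $L$ tend to infinity. On
$\{X_T\le J\}$ we obtain
\[
  \langle Y,G\rangle=\tr H[0]\le\|G\|_2\sqrt{X_T}+\epsilon_T,
\]
where $\epsilon_T\to0$ in probability. Since $G$ can be arbitrarily close to
$Y$, and $\|Y\|_2^2=J>0$, it follows that
$\Pb(X_T<J-\epsilon\mid\Theta)\to0$. Dominated convergence proves (a).

\emph{Part (b), Step 1: localization.} Fix $\gamma>0$, $\eta\in(0,1/2)$, and
$M>0$, and let $\mathcal A=\{b(R)>2/\gamma\}$. Suppose that
$b(\hat R_t)<1/\gamma$ infinitely often. Since $\sigma_t\to0$,
Lemma~\ref{lem:alarm} forces the martingale $\Pb(\mathcal A\mid\F_t)$ to have
limit zero. Its limit is positive almost surely on $\mathcal A$. Hence, on
$\mathcal A$, we have $b(\hat R_t)\ge1/\gamma$ for all large $t$.

Let $\delta>0$ be small, depending on $\gamma$, $\eta$, $M$, and $m$ as
specified below. For $n\ge2$, let $\tau_n$ be the first $t\ge n$ at which one of
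\begin{equation}
  \label{eq:good}
  b(\hat R_t)\ge1/\gamma,\qquad \sigma_t\le\delta,\qquad
  \|\hat\Theta_t\|_2\le M
\end{equation}
fails. These conditions do not depend on $\xi_t$. Let $Z_t$ be as in
Section~\ref{sec:gain}. For $n\le t<\tau_n$, define
\[
  \pi_t=\bar\pi_t+\sigma_t\sqrt{\beta_t}\;z^{-t}\,(I-Z_t\hat R_t)
  \begin{bmatrix}0\\ \xi_t\end{bmatrix}.
\]
Then $\hat R_t\pi_t=\hat w_t$. The input block of $\hat R_t[0]$ is zero, so
$\pi_t$ agrees with $s$ through time $t$. Put $J_t=J(\hat R_t)$ and
\[
  V_t=\int(1+\sqrt{k_t})|\pi_t|^2,\qquad
  \mathcal E_t=\sum_{i\le t}|s[i]|^2,\qquad
  U_t=V_t-\eta\,\mathcal E_t .
\]
Note that $U_t\ge(1-\eta)\mathcal E_t$ and $J_t\le p\gamma^2$.

\emph{Step 2: the drift of $U_t$.} Let $t>n$ and work on $\{\tau_n>t-1\}$. Take
$\pi=\pi_{t-1}$ in~\eqref{eq:defect}, and let $P_t$ erase the values of a signal
before time $t$. Since $r_t=P_tr_t$ and the noise is white,
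\[
  r_t=z^{-t}\hat w_t[t]+P_t(D_t\pi).
\]
Given $\F_{t-1}$, the covariance of $\hat w_t[t]=\E_tw[t]$ is at most $I$. Let
$Y_{t-1}$ attain $J_{t-1}$, and apply Lemma~\ref{lem:repair} with
\[
  q=Y_{t-1}\,z^{-t}\hat w_t[t]+Z_{t-1}P_t(D_t\pi).
\]
With $A^2=\int v_t|\pi|^2$ and $Q^2=\E_{t-1}\|q\|_2^2$, we have
$Q\le\sqrt{J_{t-1}}+\gamma A$. By~\eqref{eq:budget}, the weight decreases by
$\sqrt{k_{t-1}}-\sqrt{k_t}\ge v_t/(2\delta)$. Multiply~\eqref{eq:step} by
$1+\sqrt{k_t}$ and integrate. With
$\rho=(1+\delta)(1+\sqrt3\,\gamma\delta)^2$,
\begin{align*}
  \E_{t-1}\int(1+\sqrt{k_t})|\pi^+|^2
  &\le V_{t-1}-\frac{A^2}{2\delta}+\rho\,(2\gamma AQ+Q^2)\\
  &\le V_{t-1}-\frac{A^2}{2\delta}
  +\rho\Big[\Big(1+\frac\eta2\Big)J_{t-1}
  +4\gamma^2\Big(1+\frac2\eta\Big)A^2\Big]\\
  &\le V_{t-1}+(1+\eta)J_{t-1}.
\end{align*}
The second line uses $2\gamma AQ+Q^2\le(\sqrt{J_{t-1}}+2\gamma A)^2$. The third
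holds for small $\delta$.

On $\{\tau_n>t\}$, the signal $\pi^+$ is a plan, so the weighted norm of
$\bar\pi_t$ is at most that of $\pi^+$. When we average over $\xi_t$, the cross
term with the dither vanishes. The dither therefore adds at most
\[
  (1+\delta)\,\delta^2\,m\,(1+\gamma M)^2\,\beta_t\le\eta\beta_t
\]
to $V_t$, again for small $\delta$. The average of $|s[t]|^2$ over $\xi_t$ is at
least $\beta_t-1$. Thus, on $\{\tau_n>t\}$, the average of $U_t$ over $\xi_t$ is
at most
\[
  \int(1+\sqrt{k_t})|\pi^+|^2-\eta\,\mathcal E_{t-1}+\eta .
\]
This expression is also nonnegative on $\{\tau_n=t\}$, because $\pi^+$ agrees
with $s$ before time $t$. We conclude that
\begin{equation}
  \label{eq:drift}
  \E_{t-1}\big[\one_{\tau_n>t}U_t\big]
  \le\one_{\tau_n>t-1}\big(U_{t-1}+(1+\eta)J_{t-1}+\eta\big).
\end{equation}

\emph{Step 3: the limit of $J_t$.} Work on $\{\tau_n=\infty\}$. By
Proposition~\ref{prop:id} and~\eqref{eq:margin}, $b(R)\ge1/\gamma$. If $Z$ is
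any bounded right inverse of $R$, then $Z+Z_t(R-\hat R_t)Z$ is a right inverse
of $\hat R_t$. Hence
\[
  \sqrt{J_t}\le\|Z\|_2+\gamma\,\|R-\hat R_t\|_2\,\|Z\|_\infty .
\]
Lemma~\ref{lem:margin} now gives $\limsup_tJ_t\le J(R)\le p\gamma^2$.

\emph{Step 4: conclusion.} Let $\mathcal D=\{\tau_n=\infty,\ U_n\le L\}$.
Multiply~\eqref{eq:drift} by the indicator of $\{\tau_n>n,\ U_n\le L\}$, take
expectations, and sum over $t$. Step 3 and the reverse Fatou lemma give
\[
  (1-\eta)\limsup_T\E[\one_{\mathcal D}X_T]
  \le\E\big[\one_{\mathcal D}\big((1+\eta)J(R)+\eta\big)\big].
\]
By (a) and bounded convergence, the negative part of
$\one_{\mathcal D}(X_T-J(R))$ tends to zero in mean. Therefore
\[
  \limsup_T\E\big[\one_{\mathcal D}\,|X_T-J(R)|\big]\le(4p\gamma^2+2)\,\eta .
\]
By Step 1 and Proposition~\ref{prop:id}, we can choose $M$, then $n$, then $L$
so that $\Pb(\mathcal A\setminus\mathcal D)\le\eta$. Markov's inequality gives
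\[
  \limsup_T\Pb\big(\mathcal A\cap\{|X_T-J(R)|>\epsilon\}\big)
  \le\eta+(4p\gamma^2+2)\,\eta/\epsilon .
\]
Let $\eta\to0$ and then $\gamma\to\infty$ to obtain convergence in probability.

Finally, put $c=2p\gamma^2+1$. By~\eqref{eq:drift}, the process
\[
  \frac{\one_{\tau_n>t}\,U_t}{t\log^2t}+\sum_{i>t}\frac{c}{i\log^2i},
  \qquad t\ge n,
\]
restricted to $\{\tau_n>n,\ U_n\le L\}$, is a nonnegative supermartingale. It is
therefore almost surely bounded, and $X_T=O(\log^2T)$ on $\mathcal D$. Countably
many such events cover $\{b(R)>0\}$ up to a null set.
\end{proof}

\end{document}
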